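# An Approximation Scheme for the β-Vertex Disruptor Problem in Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The β-vertex disruptor problem measures the vulnerability of a network by the fewest nodes whose failure leaves at most a fraction β of the node pairs connected. Exact methods for it take exponential time in the worst case, while the known pseudo-approximations may miss the prescribed disruption level.

We give a deterministic polynomial-time approximation scheme that meets every prescribed level β. With unit node costs, it applies to every proper minor-closed class of networks. With arbitrary nonnegative costs, it applies to planar networks, and more generally to networks that have bounded genus after a bounded number of nodes are deleted. The scheme rests on a structure theorem for these networks: after an arbitrarily small relative increase in cost, every attack can be assembled from separators drawn from one list of polynomial size. We also show that, unless FPT = W[1], the exponent of the running time must grow with the accuracy, even for planar networks with unit costs and any fixed rational 0 < β < 1.

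## I. INTRODUCTION

Power grids, pipelines and road systems can be fragmented by the loss of a few nodes. An operator needs to know how much an attacker must spend to cause a given amount of damage. The β-vertex disruptor problem [1] and the closely related critical node problem [2] formalize this question through pairwise connectivity. Dinh and Thai [3] solved the former exactly by branch-and-cut on instances with up to a thousand nodes. On a real power grid they turned to a rounding heuristic. This leaves a basic question: can the vulnerability of planar and similarly structured networks be computed in polynomial time to any desired precision?

The known guarantees do not answer it. The $O(\log n\log\log n)$ algorithm of [1] and the $O(\sqrt{\log n})$ algorithm of [4] are pseudo-approximations, which compare attacks at two different levels. So is the constant-factor algorithm for balanced vertex separators in minor-free graphs [5]. The distinction matters, because the optimal cost can jump after a tiny change in β. The problem can be solved exactly for bounded treewidth [6] and bounded clique-width [7]. The case β = 0 is vertex cover, which has approximation schemes on planar and minor-free graphs [8], [9]. Closest to our work is the scheme of Fox, Klein and Mozes [10] for planar bisection, which deletes edges, forms two parts and relaxes the balance. We know of no published constant-factor algorithm for planar β-vertex disruptors that preserves a general level β.

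In this paper we prove the following.

- In every proper minor-closed class with unit costs, a β-vertex disruptor within a factor $1+\varepsilon$ of the optimum can be found in time $n^{\mathrm{poly}(1/\varepsilon)}$ (Theorem 4).
- The same holds with arbitrary nonnegative costs for networks that have bounded genus after a bounded number of nodes are deleted (Theorem 3). These include planar networks and networks with a bounded number of crossings.
- Unless FPT = W[1], no scheme runs in time $f(\varepsilon)n^{O(1)}$, even for planar networks with unit costs and fixed rational $0<\beta<1$ (Theorem 5).

Our structure theorem plays the role that those of Arora [11] and Mitchell [12] play in the Euclidean plane. It uses fundamental cycles [13] and the decomposition of Klein, Plotkin and Rao [14]. The separate treatment of dense regions is related to [11] and [15]. The search for a separator pursues a highly connected set, in the spirit of [16]. Dynamic programming over a list of bags follows [17].

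**Organization.** Section II gives definitions and basic tools. Section III turns a list of separators into an algorithm. Section IV constructs the list for planar networks, and Section V extends it to minor-free networks. Section VI proves the lower bound, and Section VII concludes.

## II. PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ vertices and costs $c(v)\ge0$. The cost of a set or path is the sum of the costs of its vertices. Let $\mathcal P(G)$ be the sum of $\binom{|C|}{2}$ over the components $C$ of $G$. A set $S$ is a *β-vertex disruptor* if $\mathcal P(G-S)\le\beta\binom n2$.

Throughout, $0<\varepsilon\le1$ and $\kappa=\lceil C_0\,\varepsilon^{-1}\log(2/\varepsilon)\rceil$ for a sufficiently large constant $C_0$. Constants may depend on the graph class, but not on ε.

### A. Libraries

Given $F,Z\subseteq V$, call a vertex set *uniform* if one of the following holds:

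- it has at most one vertex;
- it is contained in $Z$;
- it is disjoint from $Z$ and lies in one component of $G-F$.

Here $F$ represents an unknown attack, and $Z$ a set of extra deletions.

*Definition 1:* A family $\mathcal L$ of vertex sets is a *$(K,\varepsilon)$-library* if for every $F\subseteq V$ there are a set $Z$ with $c(Z)\le\varepsilon c(F)$ and a tree decomposition of $G$ in which every bag is a union of at most $K$ uniform members of $\mathcal L$.

All our libraries contain the singletons. For integer costs, a library is *efficient* if $K=O(\kappa^3)$ and it is computed in time $(n+c(V))^{O(\kappa^3)}$.

### B. Triangulations

Let $H$ be a simplicial triangulation of a closed connected surface of bounded Euler genus, with positive integer costs. Its faces are called *triangles*. A vertex set *touches* a triangle if it contains one of its vertices. It touches a set of triangles if it touches one of them.

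For a set $R$ of triangles, $\partial R$ is the set of edges with $R$ on exactly one side. We identify edge sets with subgraphs. The *cells* of an edge set $W$ are the classes of triangles that are connected across edges outside $W$.

For distinct triangles, let $d(\sigma,\tau)\ge1$ be the least cost of a path from a vertex of σ to a vertex of τ. This is the shortest-path metric of the *radial graph*, which joins every vertex $v$ to its triangles by edges of length $c(v)/2$. Let $N(A,t)$ be the set of triangles within distance $t$ of a set $A$.

Fix a cheapest-path tree $T_x$ for each vertex $x$. Its paths starting at $x$ are *geodesics*. The *ball* with center $x$ and radius $r$ consists of the vertices whose geodesic from $x$ costs at most $r$. The *point* $v$ is the ball $\{v\}$ of radius $c(v)$. Any two triangles touched by a ball of radius $r$ are at distance at most $2r$.

We use the following form of the theorem of [14]; see also [18]. For graphs with edge lengths that exclude a fixed minor, there is a constant $q$ such that, given $r>0$, one can compute in polynomial time $q$ partitions of the vertices with two properties. Every part has diameter $O(r)$ in the graph metric. The $r$-neighborhood of every vertex lies inside a part of at least one partition.

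Apply this to the radial graph with $r=10s$. Color each triangle by the first partition that does not split its neighborhood. Link triangles of equal color at distance at most $10s$, and call the resulting classes *pieces*. They form a partition $\mathcal A(s)$ of the triangles. Pieces have diameter at most $\gamma s$ for a constant γ, and distinct pieces of equal color are more than $10s$ apart. Put
$$\Gamma(s,t)=\bigcup_{A\in\mathcal A(s)}\partial N(A,t).$$

*Lemma 1:* A ball of radius $r$ contains a vertex of $\Gamma(s,t)$ for a set of $t\in[0,s)$ of measure at most $2q\min(r,s)$.

*Proof:* We may assume $r\le s$. At most one piece $A$ of each color is within distance $s$ of a triangle touched by the ball. The ball meets $\partial N(A,t)$ only if $t$ lies between two values of $d(A,\cdot)$ on such triangles. These values differ by at most $2r$. ■

Fix an integer $\lambda\ge\gamma+7$. For each piece $A$, fix a vertex $x_A$ on one of its triangles. The *depth* of a vertex, relative to $A$, is the cost of the inner vertices of its geodesic from $x_A$. Since the vertices of a triangle are pairwise adjacent,
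$$\text{every vertex on a triangle of }N(A,2s)\text{ has depth at most }(\gamma+2)s. \tag{1}$$

## III. APPROXIMATION ALGORITHM

*Theorem 1:* Given a $(K,\varepsilon)$-library $\mathcal L$, one can find in time $(nK|\mathcal L|)^{O(K)}$ a β-vertex disruptor of cost at most $1+\varepsilon$ times the optimum.

*Proof:* A *pattern* $(B,f)$ is a union $B$ of at most $K$ library sets, with a labeling $f:B\to\{0,\dots,K\}$ that is constant on each of them. Label 0 means deleted. A *subproblem* $(X,f)$ consists of a component $X$ of $G-B$ for some pattern, together with the labels on its neighborhood $N_G(X)$. We also allow $X=V$.

A *completion* gives each vertex of $X$ the label 0, a label used on $N_G(X)$, or a new *private* label. No edge with an end in $X$ may join two different nonzero labels. Its cost is that of the vertices of $X$ labeled 0. Its *signature* records how many vertices of $X$ receive each nonzero label of $N_G(X)$, and the sum $p$ of $\binom a2$ over the sizes $a$ of the private classes. There are $n^{O(K)}$ signatures.

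> **Algorithm 1. Library Dynamic Program**
>
> 1. **For each** subproblem $(X,f)$, in increasing order of $|X|$, do Steps 2–4.
> 2. Try each pattern $(B',f')$ with $N_G(X)\subseteq B'$, $B'\cap X\ne\emptyset$ and $f'=f$ on $N_G(X)$. Discard it if an edge within $(B'\cap X)\cup N_G(X)$ joins different nonzero labels.
> 3. Label $B'\cap X$ by $f'$. Add stored completions for the components of $G[X\setminus B']$, one component at a time, with disjoint private labels. Keep the cheapest choice for each sum of signatures.
> 4. Make the nonzero labels absent from $N_G(X)$ private. Store the cheapest completion found for each signature.
> 5. **Output** the vertices labeled 0 in the cheapest stored completion of $V$ with $p\le\beta\binom n2$.

The components in Step 3 are components of $G-B'$, so they are earlier subproblems. The time bound follows. Every component left by the output has a single label, so the output is a β-vertex disruptor.

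Let $F$ be optimal, and take $Z$ and a tree decomposition from Definition 1. Label $F\cup Z$ by 0, and label every other vertex by its component in $G-F$. Up to renaming labels, every bag is then a pattern.

Let $X$ be a component of $G-B$ for a bag $B$. The bags meeting $X$ form a subtree. Let $B'$ be its bag nearest to $B$. Each vertex of $N_G(X)$ lies in $B$ and in a bag of this subtree, so it lies in $B'$. Hence $B'$ is a valid choice in Step 2. For $X=V$, any nonempty bag is valid.

These choices recursively define a completion of $V$ that deletes $F\cup Z$ and whose classes lie inside components of $G-F$. It has $p\le\mathcal P(G-F)$ and cost at most $(1+\varepsilon)c(F)$. By induction on $|X|$, the algorithm stores a completion with the same signature and no greater cost. ■

## IV. LIBRARIES FOR PLANAR NETWORKS

We prove slightly more than Definition 1 requires. A library for a triangulation is *framed* if the bags can be chosen as the vertex sets of subgraphs $\Theta_t$ such that:

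- each $\Theta_t$ has maximum degree at most $K$;
- the boundary of every triangle lies in some $\Theta_t$;
- the subgraphs containing any given edge form a subtree.

*Theorem 2:* Every triangulation $H$ of the sphere with nonnegative integer costs has an efficient framed library.

We may assume that the costs are positive. Otherwise, use $c'=(n+1)c+1$ and accuracy $\varepsilon/2$. The resulting $Z$ satisfies $c(Z)\le\frac\varepsilon2(c(F)+1)$, which gives $c(Z)\le\varepsilon c(F)$ by integrality.

Let $U=c(V(H))$, $s_i=\lambda^{i-1}$ and $\mathcal A_i=\mathcal A(s_i)$ for $0\le i\le m$, where $m$ is least with $s_m\ge U$. The *window* of $A\in\mathcal A_i$ is $\Omega(A)=N(A,2s_i)$.

Fix $F$. We first divide the windows into sectors that contain little of $F$, and then build a fence in each sector. These objects serve only the analysis. Finally, we show that fences supply a simple balanced cut of every disk.

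### A. Sectors

Let $A\in\mathcal A_i$, and let $e$ be an edge outside $T_{x_A}$, with fundamental cycle $C_e$. Take $e$ and the geodesics from $x_A$ to its ends, and discard the vertices of depth greater than $\lambda s_i$. Call the result $Q_e$. It consists of two geodesics and possibly $e$. By (1),
$$Q_e\text{ contains every edge of }C_e\text{ that lies on a triangle of }\Omega(A). \tag{2}$$
The edges outside $T_{x_A}$ form a dual spanning tree on the triangles, of maximum degree three. Removing $e$ from this tree separates the two sides of $C_e$.

Let $\nu=O(\log\kappa)$ be least with $\lambda^\nu\ge\kappa^3$. Put $P_0=\emptyset$, and let $\mathcal B'_j$ consist of the points of $F$ for $j\le0$. For $i=1,\dots,m$, perform the following steps.

1) *Weights.* Let $\mathcal B_i$ be the multiset consisting of $\mathcal B'_{i-\nu}$ and the points of $P_{i-1}$. A ball of radius $r$ has weight $\min(r,s_i)$. It is *light* if $r\le s_i$, and *heavy* otherwise. For $A\in\mathcal A_i$, let $M(A)$ be the weight of the balls touching $\Omega(A)$. Call $A$ *dense* if $M(A)>\kappa s_i$.

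2) *Splitting.* For each $A$, assign each of these balls to a triangle that it touches. Remove a set $E_A$ of at most $6M(A)/(\kappa s_i)$ edges from the dual tree, with $E_A=\emptyset$ if $A$ is not dense. The components are the *sectors* of $A$. We require that each sector be incident with at most three edges of $E_A$, and either be a single triangle or have assigned weight at most $\kappa s_i$.

   To find $E_A$, root the tree, repeatedly mark a lowest node whose remaining subtree has weight above $\kappa s_i$, and discard that subtree. Close the marks under least common ancestors, which at most doubles their number. Remove all edges at marked nodes.

3) *Payment.* Let $P_i$ consist of the inner vertices of the geodesics of all $Q_e$ with $A\in\mathcal A_i$ and $e\in E_A$.

4) *Merging.* Call $A$ *merging* if the light balls touching $\Omega(A)$ have weight above $\kappa s_i/2$. For every merging $A$, remove those balls and add one ball of radius $s_{i+1}$ containing them. The result is $\mathcal B'_i$.

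The ball in Step 4 exists. Center it at a vertex of one removed ball that lies on a window triangle. All the required vertices are then reached at cost at most $s_i+(\gamma+4)s_i+2s_i$.

Call the balls created in Step 4 *proper*. The family $\mathcal B_i$ covers $F\cup P_{i-1}$. Its proper balls have radius at most $\rho_i=\lambda^{1-\nu}s_i$. Its heavy balls are distinct points of $F$, because vertices of $P_{j-1}$ cost at most $s_j$.

Let $D$ be the sum of $M(A)$ over the dense pieces of all scales. Let Φ be the total radius of all balls ever introduced, including the ν initial copies of $F$.

*Lemma 2:* Both $D$ and Φ are $O(\nu c(F))$, and $\sum_i c(P_i)=O(\nu c(F)/\kappa)$.

*Proof:* Let $D_1$ be the sum of the light weights of the merging pieces. Let $D_2$ be the sum of the heavy weights of the pieces whose heavy weight exceeds $\kappa s_i/2$. Then $D\le2D_1+2D_2$. A light ball touches at most one window of each color at a given scale, and it is removed as soon as it contributes to $D_1$. Hence $D_1\le q\Phi$.

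To bound $D_2$, fix a scale and a color. Suppose there are $a$ contributing pieces, $b$ heavy points, and $I$ pairs $(A,v)$ of these in which $v$ touches $\Omega(A)$. Let $A^+$ be the set of radial-graph nodes within distance $5s_i$ of $A$. The sets $A^+$ are connected and disjoint, and they contain the windows.

Keep each piece independently with probability $1/2$. Contract the kept sets $A^+$, and retain the heavy points outside them. Their adjacencies form a simple bipartite planar graph, with at most $2(a+b)$ edges. At most $b$ pairs have $v\in A^+$. Every other pair gives an edge with probability at least $1/4$. Thus $I\le8a+9b$. Since $I\ge\kappa a/2$, we get $I=O(b)$. Therefore
$$D_2=O\Big(\sum_{v\in F}\ \sum_{i:\,s_i<c(v)}s_i\Big)=O(c(F)).$$

Step 3 gives $\sum_i c(P_i)\le12\lambda D/\kappa$. The proper balls have total radius at most $2\lambda D_1/\kappa$. Hence
$$\Phi\le\nu c(F)+O\big((\Phi+c(F))/\kappa\big).$$
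As κ is large, all three bounds follow. ■

### B. Fences

Fix $i\ge1$, a piece $A\in\mathcal A_i$ and a sector $R$ of $A$. Write $s=s_i$, $s'=s_{i-1}$, $\rho=\rho_i$ and $R^\circ=R\cap\Omega(A)$. For large κ we have $36\rho<s'$. Let $Q$ be the union of $Q_e$ over the edges $e\in E_A$ incident with $R$.

*1) Local balls:* Form a list $\mathcal N$ with three kinds of balls.

- Take the balls of $\mathcal B_i$ that touch $R^\circ$ and avoid $Q$. Their vertices have depth at most $\lambda s$, so they also avoid the corresponding cycles $C_e$. Being connected, they touch only triangles of $R$. Thus they are assigned to $R$, and none exists if $R$ is a single triangle. Their weight is at most $\kappa s$.
- Take the points of $Q$. Their weight is $O(s)$.
- Cover the vertices of $Q$ of cost at most ρ greedily by $O(s/\rho)$ subpaths of cost at most ρ. Take a ball of radius $3\rho$ centered on each subpath, and call these balls proper too. They have weight $O(s)$, and they cover every proper ball of $\mathcal B_i$ that meets $Q$.

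The list $\mathcal N$ has weight $O(\kappa s)$. It covers $Q$ and all vertices of $F\cup P_{i-1}$ on triangles of $R^\circ$.

*2) Levels:* Choose $t_1$ uniformly in $[0,s'/3)$. Put $t_2=t_1+s'/3$, $t_3=t_2+s'/3$ and $\Gamma=\bigcup_j\Gamma(s',t_j)$. A ball of $\mathcal N$ is *hit* if it contains a vertex of Γ. By Lemma 1 and Markov's inequality, we can fix $t_1$ so that $O(\kappa)$ balls are hit and the hit proper balls have total radius
$$O\Big(\sum_{b\in\mathcal N\text{ proper}}r_b^2/s\Big), \tag{3}$$
where $r_b$ is the radius of $b$. Let $X$ be the union of the hit proper balls. Assign each vertex of $X$ to one such ball containing it.

*3) Repairs:* Consider a piece $A'\in\mathcal A_{i-1}$ and proper balls $b,b'\in\mathcal N$ such that $b$ meets $\partial N(A',t_1)$ and $b'$ meets $\partial N(A',t_3)$. There are $O(\kappa^2)$ such triples, because each $b$ is near at most $q$ pieces.

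In $\partial N(A',t_2)$, identify the vertices assigned to the same ball. All degrees are even, so the resulting multigraph decomposes into simple cycles, including loops. Lift each cycle to a closed walk of $H$ by inserting two geodesics through the center of each ball that it visits. Modulo two, the lifts sum to $\partial N(A',t_2)$.

Each lift avoids $b$ and $b'$. Indeed, $d(A',\cdot)$ is at most $t_1+6\rho$ on the triangles touched by $b$, and exceeds $t_3-6\rho$ on those touched by $b'$. Every vertex of a lift touches a triangle with value above $t_2-6\rho$ and a triangle with value at most $t_2+6\rho$.

On the sphere, every closed walk two-colors the triangles by crossing parity. For a lift, this coloring is constant on the triangles touched by $b$, and likewise for $b'$. The sum of the lifts separates these two sets, so some lift does. Select one such lift for each triple.

The *fence* $W(A,R)$ is the union of:

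- $Q$;
- the inserted geodesics of the selected lifts, and their other edges that have an end in $X$;
- the *free edges*, namely the edges of Γ that lie on a triangle of $R^\circ$ and have no end in $X$.

Let $Z$ consist of all sets $P_i$ and the vertices of the inserted geodesics of all fences. An edge set $W$ is *$j$-tame* if there is a set $J$ of $O(\kappa^3)$ vertices such that every component of $W-J$ is contained in $Z$ or disjoint from $F\cup P_j$. We write *tame* for 0-tame.

*Lemma 3:* We have $c(Z)\le\varepsilon c(F)$. Moreover, every fence $W(A,R)$ with $A\in\mathcal A_i$ satisfies the following.

(a) It is $(i-1)$-tame.

(b) If $\tau\in R\cap N(A,s_i)$ and $\tau\in A'\in\mathcal A_{i-1}$, then the cell of the fence containing τ lies in $N(A',s_{i-1})$.

*Proof:* A lift visits each ball at most once. Hence the inserted geodesics of one fence cost $O(\kappa^2)$ times (3).

For dense $A$, this is $O(\kappa^3\rho)=O(s)$ per sector. There are $O(M(A)/(\kappa s))$ sectors, so the dense pieces contribute $O(D/\kappa)$.

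For every other piece there is one sector, and $Q$ is empty. A proper ball of radius $r=s_{j+1}$ occurs only at the scales $j+\nu,j+2\nu,\dots$, in at most $q$ such lists per scale. It contributes $O(\kappa^2\lambda^{-\nu}r)=O(r/\kappa)$. These pieces therefore contribute $O(\Phi/\kappa)$. By Lemma 2, $c(Z)=O(\nu c(F)/\kappa)\le\varepsilon c(F)$.

(a) Put into $J$ the hit points and the ends of the geodesics of $Q$. Also put in both ends of every non-inserted edge of a selected lift that has an end in $X$. Then $|J|=O(\kappa^3)$. An end of a free edge that is not in $J$ lies in no ball of $\mathcal N$. It therefore avoids $F\cup P_{i-1}$, $Q$ and $X$, and is incident only with free edges of the fence. All other vertices of the fence outside $J$ lie in $Z$.

(b) Suppose a path of adjacent triangles starts at τ and leaves $N(A',t_3)$ without crossing the fence. Stop it at its first exit. Since $N(A',s')\subseteq\Omega(A)$, property (2) shows that the path cannot leave $R$. Thus every edge that it crosses lies on a triangle of $R^\circ$.

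The path crosses $\partial N(A',t_1)$ and $\partial N(A',t_3)$. These crossed edges are not free, so they have ends in hit proper balls $b$ and $b'$. The path must then cross the lift selected for $(A',b,b')$. Every edge of that lift on a triangle of $R^\circ$ belongs to the fence, a contradiction. ■

### C. Balanced Chords

A fence is determined by $O(\kappa^3)$ parameters, each with $U^{O(1)}$ possible values. They are:

- the scale and the piece;
- at most three edges and one triangle, which specify $R$ and $Q$;
- the integers $\lfloor t_j\rfloor$;
- the centers and radii of the balls forming $X$;
- the inserted geodesics and the added edges.

Without knowing $F$, we can therefore list $U^{O(\kappa^3)}$ edge sets that include the empty set, all fences, and the unions of these with at most three sets $Q_e$. Call this list $\mathcal W$.

Fix a spanning forest of each $W\in\mathcal W$. Let $\mathcal L$ contain all single vertices, all paths in these forests, the loop-erasures of all subwalks of facial walks of each $W$, and all subpaths of these. Call a path of $\mathcal L$ *clean* if it is a single vertex, is contained in $Z$, or avoids $F$.

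*Lemma 4:* Let a cycle $C$ bound a closed disk Δ, and partition its vertices into three nonempty paths, called *sides*. There are three vertices, one on each side, such that any two are joined by a path in Δ whose inner vertices avoid $C$ and split into at most $K_1=O(\kappa^3)$ clean paths.

*Proof:* Suppose not. Call a set of triangles in Δ a *tripod* if it is connected across edges and every side touches it. Any two tripods share a triangle. Otherwise the two tripods, the exterior of Δ and the three sides would give a plane drawing of $K_{3,3}$.

*Step 1: For every tame $W\in\mathcal W$, some cell of $W\cup C$ is a tripod.*

Take $C$ together with the edges of $W$ in Δ, and let $W'$ be the component containing $C$. The *exit* of a vertex of $C$ is the vertex itself. The exit of any other vertex of $W'$ is a nearest vertex of $C$ in the spanning forest of $W$. Color each vertex by the side of its exit, using the colors $\mathbb Z_3$.

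Let $\omega(u,v)\in\{-1,0,1\}$ be congruent to the color of $v$ minus the color of $u$. Around $C$, the values of ω sum to $\pm3$. Hence they have nonzero sum around some face of $W'$ inside Δ. Cut the boundary walk of this face into segments at its visits to $C$. If it misses $C$, take the whole walk as one segment.

Suppose a segment has all three colors. It then has an inner vertex, so it is a subwalk of a facial walk of $W$. Take three vertices of different colors on it. Any two of their exits are joined by a forest path, a loop-erased facial subwalk and another forest path, with all inner vertices off $C$. This walk contains a path between the two exits made of at most three paths of $\mathcal L$. Since $W$ is tame, that path splits into $O(\kappa^3)$ clean paths, contrary to our assumption.

So each segment has at most two colors. Its ω-sum then equals the value of ω on its ends. The visits to $C$ thus form a cyclic sequence with nonzero sum, and must include all three sides. The triangles along the inner side of the walk lie in one cell of $W\cup C$, which is a tripod.

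This cell is unique. Denote it by $Y(W)$. Enlarging $W$ to another tame member of $\mathcal W$ can only shrink it.

*Step 2: For $i=m,\dots,0$ there are $A\in\mathcal A_i$ and an $i$-tame set $W$, empty or a fence, with $Y(W)\subseteq N(A,s_i)$.*

For $i=m$, take $W=\emptyset$. Assume the statement for some $i\ge1$. Adding at most three sets $Q_e$ with $e\in E_A$ leaves $W$ tame, since all but $O(1)$ of their vertices lie in $P_i\subseteq Z$.

For $e\in E_A$, the tripod $Y(W\cup Q_e)$ lies in $\Omega(A)$. By (2), it lies on one side of $C_e$. Orient $e$ toward that side. The sectors form a tree, so some sector $R$ has all its incident edges oriented toward it. With $Q$ defined for this sector,
$$Y(W\cup Q)\subseteq R\cap N(A,s_i).$$
This tripod shares a triangle τ with $Y(W(A,R))$. Lemma 3 now gives the statement for $i-1$, with the fence $W(A,R)$ and the piece containing τ.

At $i=0$, the set $N(A,s_0)$ has diameter at most $(\gamma+2)/\lambda<1$. So a single triangle is a tripod. Its three vertices satisfy the lemma, a contradiction. ■

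### D. The Decomposition

*Proof of Theorem 2:* We split disks recursively along chords, that is, paths through their interiors. The boundary vertices of each disk are partitioned into clean paths, called *arcs*. Start with the complement of one triangle, with three single-vertex arcs.

Consider a disk that has $p$ arcs and is not a triangle.

If $p<3K_1+6$, take a boundary edge and its triangle inside the disk. If the third vertex is interior, use the two other edges as a chord, with that vertex as a new arc. Otherwise, one of those edges is itself a chord. Each new disk has at most $p+2$ arcs.

If $p\ge3K_1+6$, group the arcs into three sides as evenly as possible, and apply Lemma 4. The arcs of the three resulting vertices divide the cyclic order of the arcs into three gaps. The largest gap has length between $p/3$ and $2p/3+1$. The corresponding two vertices are not consecutive on the boundary, so their path is a chord. Each new disk has at most $2p/3+2+K_1\le p$ arcs.

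The process ends with single triangles, and every disk has $O(\kappa^3)$ arcs. For each disk, let $\Theta_t$ be its boundary together with its chord, if any. These graphs have maximum degree at most three. Each vertex or edge first appears at a unique disk, and the boundary of a child lies in the graph of its parent. So the graphs containing a given vertex or edge form a subtree.

The newly created arcs are pairwise disjoint, and all later arcs are subpaths of them. Replace $Z$ by the union of the newly created arcs contained in it. Every arc is now uniform, so $\mathcal L$ is an efficient framed library. ■

## V. MINOR-FREE NETWORKS

We extend Theorem 2 along the graph minor structure theorem. See [19] for the standard facts about surfaces used below.

### A. Surfaces

*Proposition 1:* Theorem 2 holds for triangulations of any fixed Euler genus.

*Proof:* We use induction on the genus, and again assume positive costs. We first find a nonseparating cycle $C$ in a polynomial list that does not depend on $F$. It will split into $O(1/\varepsilon)$ subpaths that are uniform for a set $Z_C\subseteq V(C)$ of cost at most $\varepsilon c(F)/2$.

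If $F=\emptyset$, any fixed nonseparating cycle works. Otherwise put $s=\varepsilon c(F)/(4\lambda)$. By Lemma 1, some $\Gamma=\Gamma(s,t)$ with $t<s$ contains $O(1/\varepsilon)$ vertices of $F$. There are polynomially many possibilities for Γ. If Γ contains a nonseparating cycle, take a fixed one, with $Z_C=\emptyset$.

Suppose all cycles of Γ separate. Take a dual cycle $C^*$ that is nontrivial in homology modulo two. It crosses every cycle of Γ evenly, so the edges of Γ that it crosses form an edge cut of Γ. Add the corresponding cut of $H$ to $C^*$ modulo two. The result is a homologous union of dual cycles that does not cross Γ.

One of these dual cycles is nontrivial. It lies in one cell of Γ, hence in $N(A,s)$ for some piece $A$. Push it onto the edges of its triangles. One of these edges has a nontrivial, hence nonseparating, fundamental cycle in $T_{x_A}$. Take this cycle as $C$. By (1), all but three of its vertices have total cost at most $2\lambda s$. These form $Z_C$.

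Cut along $C$, and cone each boundary component to a new vertex. This gives a triangulation of smaller Euler genus. Give the cone vertices and the copies of $V(C)$ cost zero, add them to $F\setminus V(C)$, and apply induction with $\varepsilon/2$.

Remove the cone vertices from every $\Theta_t$, map it back to $H$, and add $C$. Degrees grow by at most a constant factor, and the subtree properties persist. Restrict the inductive library and its set $Z$ to $V(H)\setminus V(C)$. Then add the subpaths of $C$ to the library, and add $Z_C$ to $Z$. The union of these libraries over all listed cycles is the required library. ■

### B. Vortices and Apices

A graph is *$h$-almost embeddable* if, after at most $h$ *apices* are deleted, it is the union of a graph $G_0$, embedded in a surface of Euler genus at most $h$, and at most $h$ disjoint *vortices*. The vortices correspond to disjoint closed disks whose interiors avoid $G_0$. A vortex meets $G_0$ exactly in the vertices $u_1,\dots,u_k$ that lie, in this order, on the boundary of its disk. It has a path decomposition $V_1,\dots,V_k$ of width at most $h$ with $u_j\in V_j$.

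*Proposition 2:* For fixed $h$, every subgraph of an $h$-almost embeddable graph, given with this structure and with nonnegative integer costs, has an efficient library.

*Proof:* Deleting edges preserves the structure. Deleted vertices can be given cost zero and added to $F$. So it suffices to treat the whole graph.

In each vortex disk, add a center $z$ with edges $zu_j$. Extend the embedded graph to a triangulation $H$ of polynomial size, adding only edges incident with new vertices. Give all new vertices cost zero and add them to $F$. Apply Proposition 1, and restrict the bags and the library to $G_0$.

Associate $V_j$ with the edge $zu_j$ and with the edges that follow it around $z$, up to but excluding the next edge of this form. Add $V_j$ to a bag whenever $\Theta_t$ contains an associated edge. Add the apices to all bags. By the degree bound, each bag gains $O(K)$ singletons.

The edges associated with a given vortex vertex are consecutive around $z$, and consecutive edges share a triangle. Hence the bags that receive this vertex form a subtree. For $u_j$, this subtree meets its original subtree, because of the edge $zu_j$. We thus obtain the required tree decomposition. ■

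*Theorem 3:* Fix $h$. Let $G$ have Euler genus at most $h$ after at most $h$ vertices are deleted. For arbitrary nonnegative costs and any $\beta\in[0,1]$, a β-vertex disruptor within a factor $1+\varepsilon$ of the optimum can be found deterministically with $n^{O(\varepsilon^{-6}\log^6(2/\varepsilon))}$ arithmetic operations.

*Proof:* If $\varepsilon<1/n$, try all sets. Otherwise, find the structure by trying all apex sets and using [20].

Guess the largest cost $c^*$ in an optimal set $S^*$. If $c^*=0$, return all vertices of cost zero. Otherwise put $\mu=\varepsilon c^*/n$ and
$$c'(v)=\lfloor\min(c(v),4nc^*)/\mu\rfloor.$$
Proposition 2 and Theorem 1 give a disruptor $S$ with $c'(S)\le(1+\varepsilon)c'(S^*)\le2nc^*/\mu$. This set contains no vertex whose cost was capped. Hence $c(S)\le\mu c'(S)+n\mu\le(1+2\varepsilon)c(S^*)$. Rescale ε and return the best result over all guesses. ■

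### C. Clique-Sums

For every proper minor-closed class there is an $h$ with the following property [21]. Each graph in the class has a tree decomposition in which adjacent bags share at most $h$ vertices and every torso is $h$-almost embeddable. The *torso* of a bag is its induced graph, with each intersection with a neighboring bag made a clique. The decomposition and the embeddings can be computed in polynomial time [22].

*Theorem 4:* Fix a proper minor-closed class. For $G$ in this class with unit costs, and any $\beta\in[0,1]$, a β-vertex disruptor within a factor $1+\varepsilon$ of the optimum can be found deterministically in time $n^{O(\varepsilon^{-6}\log^6(2/\varepsilon))}$.

*Proof:* By Theorem 1, it suffices to construct an efficient library. Root the decomposition above, and denote its bags by $B_t$. A *flap* at $t$ is a component $X$ of the graph induced by the vertices that occur only in the subtree of $t$. Then $|N_G(X)|\le h$. The *children* of $X$ are the components of $G[X\setminus B_t]$, which are flaps at children of $t$.

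Let $G_X$ be $G[X\cap B_t]$ with $N_G(X')\cap X$ made a clique for each child $X'$. It is a subgraph of a torso. The sets $V(G_X)$ partition $V$. Let $\mathcal L$ be the union of the libraries of all $G_X$, with accuracy $\delta=\varepsilon/(h+1)^2$.

Given $F$, call a flap *active* if it meets $F$. Let $F_X$ consist of $F\cap V(G_X)$ and the sets $N_G(X')\cap X$ for all active children $X'$. Apply the library of $G_X$ to $F_X$, obtaining $Z_X$ and a tree decomposition. Add $N_G(X)$ to all its bags as singletons. Attach the decomposition of each child $X'$ to a bag containing the clique $N_G(X')\cap X$. This gives a tree decomposition of $G$.

Put $Z=\bigcup_X Z_X$. An edge of $G_X-F_X$ is either an edge of $G-F$ or is realized by a path through an inactive child. Hence all the sets used remain uniform in $G$.

It remains to bound $|Z|$. Let $a_X$ be the number of active children of $X$, and put
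$$e_X=|F\cap V(G_X)|+h\max(0,a_X-1).$$
The active flaps form a forest with at most $|F|$ leaves, so $\sum_X e_X\le(h+1)|F|$. Also $|F_X|\le e_X+h$.

If $e_X=0$, then $|Z_X|\le\delta h<1$, so $Z_X$ is empty. Otherwise $|Z_X|\le\delta(h+1)e_X$. Summing gives $|Z|\le\varepsilon|F|$. ■

*Remark:* The proof of Theorem 1 uses only that $\binom a2$ is nonnegative, integral, polynomially bounded and superadditive. Replacing it by $\max(0,a-k)$ extends Theorems 3 and 4 to *dismantling*, in which every remaining component must have at most $k$ vertices. One may also count only designated vertices. By subdividing edges, this gives the same guarantee for β-edge disruptors with arbitrary nonnegative costs in networks of bounded genus.

## VI. A LOWER BOUND ON THE RUNNING TIME

We encode numbers by cut positions on paths between robust hubs, as in the nonplanar reduction of [7].

*Theorem 5:* Fix a rational $0<\beta<1$. For planar graphs with unit costs, there is no $(1+\varepsilon)$-approximation for the β-vertex disruptor problem in time $f(\varepsilon)n^{O(1)}$ unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), there is none in time $f(\varepsilon)n^{o(1/\sqrt\varepsilon)}$. Here $f$ is any computable function.

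*Proof:* In Grid Tiling, each cell of a $k\times k$ array has a set of pairs from $\{1,\dots,N\}^2$. We must choose one pair per cell so that first coordinates agree along rows and second coordinates agree along columns. This problem is W[1]-hard in $k$, and has no $f(k)N^{o(k)}$ algorithm under ETH [23].

*Circulations.* Replace each cell by an arc whose allowed values are $a+Nb$ for its pairs $(a,b)$. Its tail receives arcs from the left and from above. Its head sends arcs to the right and downward. Horizontal arcs allow the values $1,\dots,N$, and vertical arcs allow $N,2N,\dots,N^2$. All boundary arcs have their other end at one outer node.

This planar digraph has $r=2k^2+1$ nodes and $\ell=3k^2+2k$ arcs. It has a circulation with allowed values exactly when the tiling exists.

*The network.* Put $M=N^2+N+1$ and $L=C_\beta M\ell r^2$ for a large integer constant $C_\beta$. Replace each node $u$ by a *hub*: an $L\times L$ grid with $2M(\ell-\mathrm{indeg}(u))$ pendant leaves.

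Replace each arc by a path with segments $0,\dots,M$. For an allowed value $x$, segment $x$ is one path vertex, called a *gate*, with a pendant leaf. Every other segment consists of two path vertices. Join each end of the path to its own block of $\ell+1$ consecutive vertices in the top row of the corresponding hub, respecting the planar order.

Put $T=L^2+2M\ell$. If one gate is deleted from each path, the component of hub $u$ has size
$$T+2(\text{outflow of }u-\text{inflow of }u). \tag{4}$$

We pad the graph to $n=\Theta(rL^2)$ vertices, with a sufficiently large constant depending on β. The padding must have exactly
$$\pi=\Big\lfloor\beta\binom n2\Big\rfloor-r\binom T2\ge0$$
connected pairs. Take the largest square grid with at most π pairs, which has at most $\sqrt\beta\,n+1$ vertices. Greedily chosen disjoint paths supply the remaining $O(n^{3/2})$ pairs, using $O(n^{3/4})$ vertices. Isolated vertices complete the padding.

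*Correctness.* By (4), a circulation gives a β-vertex disruptor of size ℓ.

Conversely, let $S$ be a disruptor of size at most ℓ. The intact rows and columns of each hub lie in one component, which has at least $L^2-\ell L$ vertices. If $S$ misses a connecting path, two of these components are joined. The padding loses only $O(\ell n^{3/2})$ pairs, so
$$\mathcal P(G-S)\ge\pi+r\binom T2+(L^2-\ell L)^2-O(\ell r^{3/2}L^3).$$
This exceeds $\beta\binom n2$ by the choice of $L$.

Thus $S$ has exactly one vertex on each connecting path and no others. The hub components have total size at least $rT$, with equality only if all deleted vertices are gates. By strict convexity, they have at most $r\binom T2$ connected pairs only if all have size $T$. By (4), the gates define a circulation.

With $\varepsilon=1/(\ell+1)=\Theta(k^{-2})$, an approximation algorithm therefore decides Grid Tiling. Both claims follow. ■

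## VII. CONCLUSION

The vulnerability of a network at any prescribed disruption level can be approximated to any fixed precision in polynomial time. This holds for proper minor-closed classes with unit costs, and for arbitrary nonnegative costs when the network has bounded genus after a bounded number of nodes are deleted. The result is theoretical: the exponent is too large for direct use, and we report no experiments. We leave open whether arbitrary costs can be handled in all proper minor-closed classes, and where the best exponent lies between our upper and lower bounds.

## REFERENCES

[1] T. N. Dinh, Y. Xuan, M. T. Thai, E. K. Park, and T. Znati, "On approximation of new optimization methods for assessing network vulnerability," in *Proc. IEEE INFOCOM*, 2010.

[2] A. Arulselvan, C. W. Commander, L. Elefteriadou, and P. M. Pardalos, "Detecting critical nodes in sparse graphs," *Computers & Operations Research*, vol. 36, 2009.

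[3] T. N. Dinh and M. T. Thai, "Precise structural vulnerability assessment via mathematical programming," in *Proc. IEEE MILCOM*, 2011.

[4] T. N. Dinh and M. T. Thai, "Network under joint node and link attacks: Vulnerability assessment methods and analysis," *IEEE/ACM Trans. Networking*, vol. 23, 2015.

[5] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, 2008.

[6] B. Addis, M. Di Summa, and A. Grosso, "Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth," *Discrete Appl. Math.*, vol. 161, 2013.

[7] D. Knop, N. Melissinos, and M. Vasilakis, "Parameterized critical node cut revisited," arXiv:2506.23363, 2025.

[8] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

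[9] M. Grohe, "Local tree-width, excluded minors, and approximation algorithms," *Combinatorica*, vol. 23, 2003.

[10] K. Fox, P. N. Klein, and S. Mozes, "A polynomial-time bicriteria approximation scheme for planar bisection," in *Proc. STOC*, 2015.

[11] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[12] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions," *SIAM J. Comput.*, vol. 28, 1999.

[13] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[14] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. STOC*, 1993.

[15] Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer, "The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme," in *Proc. STOC*, 2012.

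[16] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, vol. 58, 1993.

[17] V. Bouchitté and I. Todinca, "Treewidth and minimum fill-in: Grouping the minimal separators," *SIAM J. Comput.*, vol. 31, 2001.

[18] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, "Measured descent: A new embedding method for finite metrics," *Geom. Funct. Anal.*, vol. 15, 2005.

[19] B. Mohar and C. Thomassen, *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

[20] B. Mohar, "A linear time algorithm for embedding graphs in an arbitrary surface," *SIAM J. Discrete Math.*, vol. 12, 1999.

[21] N. Robertson and P. D. Seymour, "Graph minors. XVI. Excluding a non-planar graph," *J. Combin. Theory Ser. B*, vol. 89, 2003.

[22] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi, "Algorithmic graph minor theory: Decomposition, approximation, and coloring," in *Proc. FOCS*, 2005.

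[23] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015, ch. 14.
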